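# Causal Discovery with Noisy Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Background knowledge is expected to make causal discovery cheaper, but real knowledge contains errors. We consider knowledge that states, for every ordered pair of variables, whether the first is a cause of the second. Each statement is correct independently with probability $(1+\varepsilon)/2$ and cannot be asked again. For any fixed $\varepsilon>0$, we learn every causal graph on $n$ nodes up to Markov equivalence in polynomial time with $n^2e^{O(\sqrt{\log n})}$ conditional independence tests. No sparsity is assumed, and without knowledge exponentially many tests are necessary. For all $\varepsilon\le 1/2$, we show that the optimal number of tests is $n^2\exp\Theta(\min\{n,\varepsilon^{-2}+\varepsilon^{-1}\sqrt{\log n}\})$, even if only the definite descendants of one target are required. We also give a local algorithm, a tight bound for adversarial errors, and an exponential lower bound under hidden confounding.

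## 1 Introduction

Many uses of causality, including fair prediction, depend on knowing which variables a target $X$ affects. Conditional independencies determine a causal directed acyclic graph (DAG) only up to Markov equivalence. A variable is therefore called a *definite descendant*, a *definite non-descendant* or a *possible descendant* of $X$, according to whether it descends from $X$ in all, none, or only some of the equivalent DAGs.

Zheng, Liu and He (2024) showed how to make this classification locally with background knowledge, and observed experimentally that knowledge reduces the number of conditional independence tests. Their theoretical guarantee is that their algorithm uses no more tests than a baseline visiting the nodes in the same order. This number can be exponential, and every statement in the knowledge is assumed to be true.

Statements supplied by experts or language models are often false, and a single error can hide an independence.

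**Example 1.** Take the complete DAG ordered as $v_1,\dots,v_n$ and delete an edge $v_i\to v_j$ with $j>i+1$. The only set separating $v_i$ from $v_j$ is $\{v_1,\dots,v_{j-1}\}\setminus\{v_i\}$. If one node is placed on the wrong side of $v_j$, the test reports dependence.

In this paper we determine how many tests unreliable knowledge saves. Even when 49% of the statements are wrong, the worst-case cost falls from exponential to almost quadratic.

Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 the limitations. All proofs are in the Appendix. The contributions are the following.

- We find the neighbors of any node with a number of tests that is polynomial in the size of its Markov blanket.
- We learn the equivalence class of any DAG with $n^{2+o(1)}$ tests, in polynomial time, at any fixed noise level below one half.
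- We prove matching lower bounds. In particular, polynomially many tests suffice if and only if $\varepsilon=\Omega(1/\sqrt{\log n})$.
- We show that $k$ adversarial errors cost $n^2e^{\Theta(\sqrt k)}$ tests, and that the savings under random errors disappear with hidden confounders.

## 2 Related Works and Methods

**Local structure learning.** The MB-by-MB algorithm (Wang et al., 2014) explores Markov blankets around the target and searches each one for separating sets. Fang et al. (2022) gave local criteria for the three types of causal relations, and Zheng et al. (2024) extended the algorithm and the criteria to background knowledge. Schubert et al. (2026) and Ahn et al. (2026) also build knowledge into local searches.

**Number of tests.** Franquesa Monés et al. (2026) bound the cost of learning an equivalence class in terms of its largest undirected clique (Lemma 1 below). Their lower bound, following Zhang et al. (2024), hides a missing edge in a clique, and ours does too. Our algorithms eliminate nodes one at a time and update Markov blankets, as MARVEL does (Mokhtarian et al., 2021). MARVEL certifies an elimination by searching exponentially many subsets of a blanket. We show that a few special subsets suffice, and that noisy knowledge confines them to a short list.

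**Imperfect knowledge.** Unreliable advice has been used to orient a known equivalence class (Long et al., 2023), to choose interventions (Choo et al., 2023), and to order tests so as to improve finite-sample accuracy (Hiremath et al., 2025). To our knowledge, no earlier result gives a subexponential number of tests for all DAGs from noisy knowledge.

**Sorting with persistent errors.** Our noise model is the analogue for partial orders of that of Braverman and Mossel (2008). We borrow shrinking windows from this literature (Geissmann et al., 2017). Lists of $e^{O(\sqrt k)}$ candidate cuts appear in algorithms for tournaments (Fomin and Pilipczuk, 2013). Sorting alone does not solve our problem. Most pairs in a DAG may be incomparable, and Example 1 requires an exact set.

## 3 Preliminaries

### 3.1 Basic concepts

Let $\mathcal G$ be a DAG on a set $V$ of $n\ge3$ nodes, and let $\mathcal G_U$ be its induced subgraph on $U$. We write $pa$, $ch$ and $an$ for parents, children and ancestors, with $S\subseteq an(S)$. We write $u\prec v$ if $u$ is an ancestor of $v$ and $u\neq v$. Two nodes are *comparable* if one is an ancestor of the other. The *family* of $v$ is $pa(v)\cup\{v\}$, and the *moral graph* joins any two nodes that share a family. Two DAGs are *Markov equivalent* if they have the same d-separations, written $a\perp b\mid Z$.

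For $x\in U\subseteq V$, the closed Markov blanket of $x$ in $U$ is
$$\mathrm{MB}^+_U(x)=\{x\}\cup\{a\in U\setminus\{x\}: a\not\perp x\mid U\setminus\{a,x\}\}.$$
A set $Z$ is *saturated* if $a\not\perp b\mid Z\setminus\{a,b\}$ for all distinct $a,b\in Z$. Logarithms are natural unless a base is shown, and all implied constants are absolute.

### 3.2 Problem formulation and existing result

We assume faithfulness, no hidden variables and correct tests. Thus a *test* takes two nodes $a,b$ and a set $Z$, and reports whether $a\perp b\mid Z$ in $\mathcal G$.

Let $\theta(u,v)=1$ if $u\prec v$, and $\theta(u,v)=-1$ otherwise. *Knowledge with advantage* $\varepsilon\in(0,1]$ is an array of independent signs $\mathcal B(u,v)$, $u\ne v$, with $\mathbb E\,\mathcal B(u,v)=\varepsilon\theta(u,v)$. The algorithm receives $\varepsilon$ and one realization of $\mathcal B$.

The *global task* is to output a DAG Markov equivalent to $\mathcal G$. The *local task* is to output the definite descendants of a given node $X$. The latter refers to the whole equivalence class, because for $\varepsilon<1$ the knowledge excludes no DAG with certainty. Let $q_{\rm glob}(n,\varepsilon)$ and $q_{\rm loc}(n,\varepsilon)$ be the smallest test budgets with which a randomized algorithm solves these tasks with probability at least $2/3$ for every $\mathcal G$.

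Without knowledge, the following is known.

**Lemma 1** (Franquesa Monés et al., 2026, Theorems 1 and 2). *Let $s$ be the size of the largest undirected clique in the essential graph of $\mathcal G$. The equivalence class can be learned with $n^{O(s)}$ tests, and cannot be verified with fewer than $2^s-s-1$ tests.*

Our main result does not depend on $s$. Throughout, let
$$\lambda=\varepsilon^{-2}+\varepsilon^{-1}\sqrt{\log n}.$$

**Theorem 1.** *There are constants $c_1,c_2,n_0>0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le1/2$,*
$$n^2e^{c_1\min\{n,\lambda\}}\le q_{\rm loc}(n,\varepsilon)\le q_{\rm glob}(n,\varepsilon)\le n^2e^{c_2\min\{n,\lambda\}}.$$

For fixed $\varepsilon$ the cost is $n^2e^{\Theta(\sqrt{\log n})}$. It is $n^{2+o(1)}$ exactly when $\varepsilon\sqrt{\log n}\to\infty$, and polynomial exactly when $\varepsilon\sqrt{\log n}$ stays bounded away from zero.

Theorem 1 follows from Theorems 3 and 4 below. When $\lambda>n$, the upper bound is attained by performing all possible tests.

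## 4 Causal structure learning with noisy background knowledge

### 4.1 Extracting candidate sets from the knowledge

The procedures in this subsection perform no tests. We first split the knowledge into independent weaker copies, using a known property of randomized response (see Kairouz et al., 2015).

**Lemma 2.** *From knowledge with advantage $\varepsilon$, one can generate independent arrays with any advantages $\varepsilon_1,\dots,\varepsilon_j\in(0,1)$ satisfying $\sum_i\varepsilon_i\le\varepsilon$.*

Let $L=\lceil\log_2n\rceil$. We form four *banks* of copies.

- Bank 0 has one copy, with advantage $\varepsilon/4$.
- Banks 1 and 2 each have $L$ copies, with advantage $\varepsilon/(4L)$.
- Bank 3 has $L$ copies, the $i$-th with advantage $\varepsilon/(8i^2)$.

For $y\in C\subseteq V$, let
$$\alpha_C(y)=|\{u\in C:u\prec y\}|,\qquad \beta_C(y)=|\{u\in C:y\prec u\}|.$$
In a copy $\mathcal B'$ with advantage $\delta$, the quantity $(1+\mathcal B'(u,v)/\delta)/2$ is unbiased for the indicator of $u\prec v$. Summing gives estimates $\hat\alpha_C(y)$ and $\hat\beta_C(y)$.

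Fix a sufficiently large constant $K$, and put
$$h=8\lceil K\lambda\rceil,\qquad m_i=2^ih,\qquad b_i=hi^4/2^i,\qquad w=\lceil KL^3/\varepsilon^2\rceil.$$

**Definition 1.** A set $T\subseteq R$ is a *terminal chain* of $R$ if it can be listed as $t_1,\dots,t_j$, with $j\ge0$, so that each $t_i$ is a descendant of every node in $(R\setminus T)\cup\{t_1,\dots,t_{i-1}\}$.

Algorithm 1 repeatedly halves a window of undecided nodes. At each scale, it guesses the few nodes whose estimates are badly wrong.

**Algorithm 1: Chains$(R)$.** For each $j=0,\dots,|R|$, start a branch with $C=R$ and $T_0=\emptyset$. For $i=L,\dots,1$:

1. Compute $\hat\alpha_C$ from copy $i$ of bank 3, and let $z=|C|-(j-|T_0|)$.
2. Branch over all $O'\subseteq O\subseteq C$ with $|O|\le b_i$.
3. Add to $T_0$ the nodes of $O'$ and all $y\in C\setminus O$ with $\hat\alpha_C(y)\ge z+m_i/8$.
4. Replace $C$ by $\{y\in C\setminus O: z-m_i/8\le\hat\alpha_C(y)<z+m_i/8\}$. Abandon the branch if $|C|>m_{i-1}$.

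Output $T_0\cup C'$ for every surviving branch and every $C'\subseteq C$.

**Lemma 3.** *Chains$(R)$ outputs at most $(|R|+1)e^{O(h)}$ sets. For a fixed $R$ and a fixed terminal chain $T$ of $R$, the output contains $T$ with probability at least $1-n^{-5}$.*

The second procedure finds the approximate position of a node $x$ within a set $S\ni x$.

**Algorithm 2: Locate$(x,S)$, with bank 1 or 2.** Start with $C=S$ and $F=\emptyset$. While $|C|>w$:

1. Compute $\hat f=\hat\alpha_C-\hat\beta_C$, using the $i$-th copy of the bank in the $i$-th iteration.
2. Add to $F$ all $y\in C$ with $\hat f(y)>\hat f(x)+|C|/16$.
3. Let $C'=\{y\in C:|\hat f(y)-\hat f(x)|\le|C|/16\}$. Fail if $|C'|>|C|/2$. Otherwise set $C=C'$.

Output $(C,F)$.

**Lemma 4.** *For fixed $x$ and $S$, the following hold with probability at least $1-n^{-5}$.*

1. *If Locate outputs $(C,F)$, then $x\in C$, $|C|\le w$, $F$ contains no ancestor of $x$, and $C\cup F$ contains all descendants of $x$ in $S$.*
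2. *If every node of $S$ is comparable with $x$, then Locate does not fail.*

### 4.2 Local structure learning

Terminal chains can replace the exhaustive search inside a Markov blanket. From now on, nodes are scanned in a fixed arbitrary order.

**Algorithm 3: neighbors of $X$.** Start with $U=V$ and repeat:

1. Replace $U$ by $\mathrm{MB}^+_U(X)$, recording the separating set of each discarded node. Stop if $U=\{X\}$.
2. Find the first $y\in U\setminus\{X\}$ such that, with $Q=\mathrm{MB}^+_U(y)$, the set $Q\setminus T$ is saturated for every $T\in\mathrm{Chains}(Q)$ avoiding $X$ and $y$.
3. Declare $y$ adjacent to $X$, and delete it from $U$.

**Theorem 2.** *Let $m=|\mathrm{MB}_V^+(X)|$. Algorithm 3 uses at most $n+m^5e^{O(\lambda)}$ tests. With probability at least $1-n^{-3}$, it returns exactly the neighbors of $X$, together with a set separating $X$ from each non-neighbor.*

Running Algorithm 3 on a node and on its neighbors gives all edges and v-structures containing that node. This supplies the information that an iteration of MB-by-MB obtains by exponential search.

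### 4.3 Learning the equivalence class with almost quadratically many tests

The global algorithm eliminates nodes of the following kind. They are a special case of the removable nodes of Mokhtarian et al. (2021).

**Definition 2.** A node $x$ is a *potential sink* of a DAG if its children can be listed as $t_1,\dots,t_j$, with $j\ge0$, so that $pa(t_i)=pa(x)\cup\{x,t_1,\dots,t_{i-1}\}$ for every $i$.

**Lemma 5.** *Let $\mathcal D$ be a DAG on $U$, let $x\in U$, and let $Q=\mathrm{MB}^+_U(x)$ in $\mathcal D$.*

1. *Suppose $x$ is a potential sink. Then $Q$ consists of $x$ and its neighbors, and every subset of $Q$ containing $x$ is saturated. Directing all edges at $x$ into $x$ gives a Markov equivalent DAG. Deleting $x$ preserves the d-separations and ancestral relations among the other nodes.*
2. *Suppose $x$ is not a potential sink. Then there are a terminal chain $T\subseteq ch(x)$ of $Q$ and distinct nodes $s,a\in Q\setminus T$, with $s\in\{x\}\cup ch(x)$, such that $s\perp a\mid Q\setminus(T\cup\{s,a\})$.*

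Lemmas 3 and 5 already give a polynomial algorithm for fixed $\varepsilon$. Three further steps are needed to reach the optimal rate.

First, updating all blankets after each deletion could cost $n^3$ tests. We update them only within a window of nodes that have nearly the largest number of ancestors.

Second, examining a node is expensive. We examine it only after Locate shows that few of its children remain.

Third, the same statements are read many times, so the sets being examined could become correlated with the errors. Step 6 below prevents this. It makes the order of deletion depend on banks 0 and 1 alone, through computations on sets fixed in advance.

**Algorithm 4: the equivalence class.** Let $\sigma=\hat\alpha_V$, computed from bank 0, and let $\Delta=6\varepsilon^{-1}\sqrt{n\log n}$. Start with $U=V$, an edgeless graph $\hat{\mathcal G}$, and all nodes unmarked. While $U\neq\emptyset$:

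1. Let $M=\max_{v\in U}\sigma(v)$ and $W=\{v\in U:\sigma(v)\ge M-4\Delta\}$.
2. Update the graph $H$ on $W$ that joins $a,b$ when $a\not\perp b\mid U\setminus\{a,b\}$. Test only pairs containing a new member of $W$, and pairs inside the set $Q$ of the last deleted node. Then apply Steps 3–7 in turn to the unmarked $x\in U$ with $\sigma(x)\ge M-2\Delta$.
3. Run Locate with bank 2 on $x$ and its closed neighborhood in $H$. Skip $x$ if it fails or if $|F|>w$. Otherwise let $R=C\cup F$.
4. Mark $x$ and compute $Q=\mathrm{MB}^+_U(x)$.
5. For every $T\in\mathrm{Chains}(R)$ with $x\notin T$, test $s\perp a\mid Q\setminus(T\cup\{s,a\})$ for all $s\in R\setminus T$ and $a\in Q\setminus(T\cup\{s\})$. Skip $x$ if an independence is found.
6. Run Locate with bank 1 on $x$ and the set $Q\cup ch(x,\hat{\mathcal G})$. Skip $x$ if it fails or if its set $F$ meets $U$.
7. Make $Q\setminus\{x\}$ the parents of $x$ in $\hat{\mathcal G}$. Unmark the nodes of $Q$, delete $x$ from $U$, and begin the next round.

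Output $\hat{\mathcal G}$. The algorithm aborts if a round deletes no node, or if it exceeds the bounds in the next theorem.

**Theorem 3.** *For every DAG $\mathcal G$ and every $\varepsilon\in(0,1]$, Algorithm 4 outputs a DAG Markov equivalent to $\mathcal G$ with probability at least $1-1/n$. It uses $n^2e^{O(\lambda)}$ tests and $n^{O(1)}e^{O(\lambda)}$ arithmetic operations.*

If exact direct causal information is also available, it can be added afterwards by Meek's rules (Meek, 1995). The criteria of Zheng et al. (2024) can then be evaluated by d-separation in $\hat{\mathcal G}$, with no further tests.

## 5 Limits of noisy background knowledge

The factor $e^{O(\lambda)}$ is necessary even for a single target.

**Theorem 4.** *There are $c_1,n_0>0$ such that $q_{\rm loc}(n,\varepsilon)\ge n^2e^{c_1\min\{n,\lambda\}}$ for all $n\ge n_0$ and $0<\varepsilon\le1/2$.*

The two terms of $\lambda$ have different origins. In a block of about $\varepsilon^{-2}$ nodes, the knowledge leaves exponentially many plausible sets of predecessors. In a block of about $\varepsilon^{-1}\sqrt{\log n}$ nodes, a completely misleading order may be unlikely, but it is too likely to ignore when the graph has nearly $n$ such blocks.

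The same algorithm handles errors that are not random.

**Theorem 5.** *Suppose instead that $\mathcal B$ is an arbitrary sign array with at most $k$ wrong entries, where $k$ is known. For $k_0\le k\le n^2$, with $k_0$ an absolute constant, the optimal budget for both tasks is $n^2e^{\Theta(\sqrt k)}$. The upper bound is attained deterministically.*

The assumption of no hidden variables cannot be dropped.

**Theorem 6.** *Allow hidden confounders, and let $\mathcal B$ describe the ancestral relations among the $n$ observed nodes with advantage $\varepsilon\le1/2$. Deciding with probability $2/3$ whether two given nodes can be separated by observed nodes requires at least $\frac13(10/9)^{n-2}$ tests.*

## 6 Discussion

Ancestral knowledge need not be accurate to remove the exponential cost of causal discovery. An advantage of order $1/\sqrt{\log n}$ over guessing is necessary and sufficient for a polynomial cost. If each statement is available only with probability $\rho$, independently, then filling the gaps with coin flips gives our upper bounds with $\rho\varepsilon$ in place of $\varepsilon$.

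These results are asymptotic. The constants are large, and we report no experiments. We count exact tests, whose conditioning sets may be large, so sample complexity is a separate question. The guarantees also rely on the error model, which by Lemma 1 is unavoidable. We leave open the case of error rates that are unknown and vary between pairs.

## Appendix A. Proofs

### A.1 Existing results

**(F1)** (Lauritzen et al., 1990.) We have $a\perp b\mid Z$ if and only if $Z$ separates $a$ from $b$ in the moral graph of the subgraph induced by $an(\{a,b\}\cup Z)$.

Two consequences will be used. In a DAG on $U$, the set $\mathrm{MB}^+_U(x)$ is the union of the families of $x$ and its children. Also, $s\perp a\mid Z$ whenever $pa(s)\subseteq Z$ and $Z\cup\{a\}$ contains no descendant of $s$.

**(F2)** (Verma and Pearl, 1990; Chickering, 1995.) Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures. Reversing an edge $x\to y$ with $pa(y)=pa(x)\cup\{x\}$ gives a Markov equivalent DAG.

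**(F3)** (Hoeffding's inequality.) For fixed $C$ and a copy with advantage $\delta$, each of $\hat\alpha_C(y)$ and $\hat\beta_C(y)$ has error larger than $t$ with probability at most $2\exp(-2\delta^2t^2/|C|)$. The estimates $\hat\alpha_C(y)$, $y\in C$, are independent because they use disjoint entries.

### A.2 Proof for Lemma 2

Treat each entry $B$ of $\mathcal B$ separately. For $a\in\{\pm1\}^j$, let $P_\pm(a)=\prod_i(1\pm\varepsilon_ia_i)/2$. Output $a$ with probability
$$\frac{P_+(a)+P_-(a)}2+B\,\frac{P_+(a)-P_-(a)}{2\varepsilon}.$$
These numbers sum to one. They are nonnegative because
$$\frac{|P_+-P_-|}{P_++P_-}=\Big|\tanh\sum_ia_i\operatorname{artanh}\varepsilon_i\Big|\le\sum_i\varepsilon_i\le\varepsilon .$$
Since $\mathbb EB=\varepsilon\theta$, the output has the product law $P_\theta$. For our $j=O(\log n)$ copies, sampling takes polynomial time. ∎

### A.3 Proof for Lemma 3

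*Size.* At scale $i$ we have $|C|\le m_i$. The number of choices in Step 2 is therefore at most
$$\sum_{r\le b_i}\binom{m_i}{r}2^r\le4^{ib_i}(1+2\cdot4^{-i})^{m_i}\le\exp\big(h(i^5\log4+2)/2^i\big).$$
The product over $i$ is $e^{O(h)}$. The final window has at most $2^h$ subsets, and $j$ takes $|R|+1$ values.

*Correctness.* Call $y\in C$ *inaccurate* at scale $i$ if $|\hat\alpha_C(y)-\alpha_C(y)|>m_i/8$. Follow the branch in which $j=|T|$, $O$ is the set of inaccurate nodes, and $O'=O\cap T$. Suppose for now that $|O|\le b_i$ at every scale. We show that this branch survives and maintains $T\setminus C=T_0$.

Under this invariant, $z=|C\setminus T|$. List $C$ in topological order, with positions starting at zero. The nodes of $T\cap C$ occupy exactly the positions from $z$ onward. The count $\alpha_C(y)$ is at most the position of $y$, with equality for $y\in T$. Hence $y\in T$ if and only if $\alpha_C(y)\ge z$, and Steps 3 and 4 preserve the invariant.

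A node that stays in the window satisfies $z-m_i/4\le\alpha_C(y)<z+m_i/4$. Its position lies in the same interval: the position equals $\alpha_C(y)$ if $y\in T$, and lies in $[\alpha_C(y),z)$ otherwise. So at most $m_i/2=m_{i-1}$ nodes stay. The branch survives and outputs $T$.

*Probability.* On this branch, the window at scale $i$ depends only on the copies with index larger than $i$. Condition on them. By (F3), nodes are inaccurate independently, each with probability at most $2e^{-\gamma_i}$, where
$$\gamma_i=\frac{\varepsilon^2h\,2^i}{2048\,i^4}.$$
Since $\varepsilon^2h\ge K$, a large $K$ gives $2e\cdot4^i\le e^{\gamma_i/2}$ for all $i\geq1$. Let $r=\lfloor b_i\rfloor+1$, so that $m_i/r\le4^i$. Then
$$\Pr(|O|>b_i)\le\Big(\frac{2e\,m_i}{r}e^{-\gamma_i}\Big)^r\le e^{-b_i\gamma_i/2}=e^{-\varepsilon^2h^2/4096}\le n^{-6},$$
where the last step uses $\varepsilon^2h^2\ge K^2\log n$. A union bound over the $L\le n$ scales completes the proof. ∎

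### A.4 Proof for Lemma 4

Each window is independent of the copy used on it. By (F3) and $|C|>w$, a given estimate has error above $|C|/64$ with probability at most $2\exp(-KL/32768)$. There are at most $2nL$ estimates. So, with probability at least $1-n^{-5}$, every value of $\hat f$ is within $|C|/32$ of $f=\alpha_C-\beta_C$. Assume this event.

The function $f$ increases strictly along $\prec$. A node added to $F$ has $f(y)>f(x)$, so it is not an ancestor of $x$. Any other node leaving $C$ has $f(y)<f(x)$, so it is not a descendant of $x$. This proves part 1.

If $y$ is the $r$-th proper descendant of $x$ in a topological order of $C$, then $\beta_C(y)\le\beta_C(x)-r$, and so $f(y)\ge f(x)+r$. The symmetric statement holds for ancestors. Nodes in $C'$ satisfy $|f(y)-f(x)|\le|C|/8$. If all are comparable with $x$, then $|C'|\le|C|/4+1\le|C|/2$. This proves part 2. ∎

### A.5 Proof for Lemma 5

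*Part 1.* By (F1), $Q=pa(x)\cup\{x\}\cup ch(x)$. Any two nodes of $Q$ are adjacent or are both parents of $x$, which gives saturation. By (F2), the edges $x\to t_1,\dots,x\to t_j$ can be reversed in turn. Then $x$ is a sink, and deleting a sink preserves the d-separations among the other nodes. Ancestral relations are preserved because every parent of $x$ is a parent of every child of $x$.

*Part 2.* Suppose that no such $T,s,a$ exist. Start with $T=\emptyset$, and write $Z=Q\setminus T$ and $A=an(Z)$. We maintain that $T\subseteq ch(x)$ is a terminal chain of $Q$, so that $Q\cap A=Z$.

Let $s$ be the last node of $Z$ in a topological order. It is a sink of $\mathcal D_A$. All moral neighbors of $x$ in $\mathcal D_A$ lie in $Q\cap A=Z$. If $s\ne x$, our supposition gives $x\not\perp s\mid Z\setminus\{x,s\}$. By (F1), $s$ is then a moral neighbor of $x$ in $\mathcal D_A$. Being a sink, it is a child of $x$.

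Thus $s\in\{x\}\cup ch(x)$, and $pa(s)\subseteq Q\cap A=Z$. Any $a\in Z\setminus(pa(s)\cup\{s\})$ would satisfy $s\perp a\mid Z\setminus\{s,a\}$. Therefore $pa(s)=Z\setminus\{s\}$.

If $s\neq x$, add $s$ to $T$ and repeat. When $s=x$ is reached, $T=ch(x)$, and the parent sets are those of Definition 2. So $x$ is a potential sink, a contradiction. ∎

### A.6 Proof for Theorem 2

The independencies within a blanket need not be those of a DAG on the blanket, so we keep track of hidden nodes. Call a DAG $\mathcal D$ whose nodes include $U$ a *model* of $U$ if:

- (a) within $U$, it has the same d-separations, ancestral relations and neighbors of $X$ as $\mathcal G$;
- (b) the families of $X$ and its children lie in $U$;
- (c) every node is an ancestor of a node in $U$.

Nodes outside $U$ are *hidden*. Property (c) can always be restored by deleting nodes.

Initially $\mathcal G$ is a model of $V$. By (F1), Step 1 replaces $U$ by the union of the families in (b), and the new $U$ has a model. Fix such a set $U\ne\{X\}$ and a model $\mathcal D$. For $y\in U\setminus\{X\}$, the set $Q=\mathrm{MB}_U^+(y)$ contains $X$. Call $y$ *safe* if every subset of $Q$ containing $X$ and $y$ is saturated.

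A safe node exists. If $X$ has no children, then $U$ is the family of $X$ and every $y$ is safe. Otherwise, the topologically last descendant of $X$ in $U$ is a child of $X$ and a sink of $\mathcal D$. Its blanket is its family, so it is safe.

**Claim.** For each $y$, one of the following holds.

- (I) Some terminal chain $T$ of $Q$ avoiding $X$ and $y$ has $Q\setminus T$ unsaturated.
- (II) The node $y$ is safe and adjacent to $X$, and $U\setminus\{y\}$ has a model.

Assume that (I) fails. Start with $T=\emptyset$, and write $Z=Q\setminus T$ and $A=an(Z)$. As long as $T$ is a terminal chain avoiding $X$ and $y$, the set $Z$ is saturated and $Q\cap A=Z$.

Work in the moral graph of $\mathcal D_A$. Let $J$ consist of $y$ and the hidden nodes reachable from $y$ through hidden nodes. By (F1), every neighbor of $J$ outside $J$ lies in $Q\cap A=Z$.

Let $s$ be the topologically last node of $Z$. Its moral neighbors are its parents, and they form a clique. By saturation, either $s=y$ or some parent of $s$ is in $J$. In both cases $pa(s)\subseteq J\cup Z$.

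If $s\ne X$, saturation gives a path from $s$ to $X$ with no interior node in $Z$. Its interior lies in $J\setminus\{y\}$ and is therefore hidden. By (b), $X$ has no hidden moral neighbor. So the path is a single edge, and $s$ is a child of $X$.

In either case, (b) now gives $pa(s)\subseteq Z$, and saturation forces $pa(s)=Z\setminus\{s\}$. Add $s$ to $T$ and repeat, stopping instead when $s\in\{X,y\}$. At that point, any two nodes of $Q$ are adjacent or are both parents of $s$. So $y$ is safe and adjacent to $X$. It remains to find a model of $U\setminus\{y\}$.

*Case $s=y$.* Follow a directed path from any child of $y$ to its first node in $U$. That node is a proper descendant of $y$ in $Q$, so it lies in $T$ and has no hidden parent. Hence $ch(y)=T$, and $y$ is a potential sink of $\mathcal D$. By Lemma 5, deleting $y$ gives a model.

*Case $s=X$.* Obtain $\mathcal D'$ by deleting the edges from $y$ to $T\cup\{X\}$, and regard $y$ as hidden. Every common child of $X$ and $y$ lies in $T$, so (b) holds.

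Suppose a directed path between nodes of $U\setminus\{y\}$ uses a deleted edge. Its last node in $U$ before $y$ belongs to $Z\setminus\{X,y\}$, and is a parent of every node in $T\cup\{X\}$. The path can thus be shortcut, so ancestral relations are preserved.

Now consider a test whose nodes form a set $S\subseteq U\setminus\{y\}$. Let $A_1$ and $A_1'$ be the ancestors of $S$ in $\mathcal D$ and $\mathcal D'$. If $X\notin A_1$, the two induced subgraphs coincide.

Otherwise, define $J$ as above in the moral graph of $\mathcal D_{A_1}$. Its outside neighbors lie in $(Q\cap A_1)\setminus\{y\}$. This set is the family in $\mathcal D'$ of the last node of $(T\cup\{X\})\cap A_1$, so it is a clique in both moral graphs. The shortcut argument also gives $A_1\setminus A_1'\subseteq J$. Hence the moral graph of $\mathcal D'_{A_1'}$ is a subgraph of that of $\mathcal D_{A_1}$, and the two agree outside $J$. Any passage through $J$ can be replaced by an edge of the clique. By (F1), the test has the same answer in both DAGs. This proves the Claim.

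Consider the ideal run that always deletes the first safe node. It depends only on $\mathcal G$, and it is correct by the Claim. Algorithm 3 never rejects a safe node. It rejects an unsafe node whenever the list contains a chain given by (I). The ideal run requires at most $m^2$ fixed chains. By Lemma 3, the algorithm follows it with probability at least $1-n^{-3}$.

After the first $n-1$ tests there are at most $m$ rounds. Each examines at most $m$ nodes, with $(m+1)e^{O(\lambda)}$ sets per node and at most $m^2$ tests per set. ∎

### A.7 Proof for Theorem 3

*An ideal run.* By (F3), with probability at least $1-2n^{-3}$,
$$|\sigma(v)-\alpha_V(v)|\le\Delta\quad\text{for all }v.\tag{1}$$
For each $x$, consider Locate with bank 1 on the fixed set consisting of $x$ and its neighbors in $\mathcal G$. By Lemma 4, with probability at least $1-n^{-4}$, none of these calls fails, and their outputs $F_x$ satisfy
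$$F_x\subseteq ch(x),\qquad|ch(x)\setminus F_x|\le w.\tag{2}$$
Fix banks 0 and 1 satisfying (1) and (2).

Call $x\in U$ *acceptable* if $\sigma(x)\ge M-2\Delta$, $x$ is a potential sink of $\mathcal G_U$, and $F_x\cap U=\emptyset$. By (2), an acceptable node has at most $w$ children in $U$. An acceptable node exists: take a maximizer of $\sigma$ on $U$, and then a sink of $\mathcal G_U$ descending from it.

The *ideal run* always deletes the first acceptable node. By Lemma 5, each $\mathcal G_U$ in this run has the same d-separations and ancestral relations on $U$ as $\mathcal G$. Directing the remaining edges into each node as it is deleted gives a DAG equivalent to $\mathcal G$, by induction using Lemma 5 and (F2).

*Two further events.* The ideal run does not depend on banks 2 and 3. It determines at most $n^2$ pairs $(x,\mathrm{MB}^+_U(x)\cap W)$ with $\sigma(x)\ge M-2\Delta$. With probability at least $1-n^{-3}$, Lemma 4 holds for all of them with bank 2. Fix such a bank, which also fixes the sets $R$ of Step 3.

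By (1), all children in $U$ of such an $x$ lie in $W$. So whenever $x$ passes Step 3,
$$\{x\}\cup ch(x,\mathcal G_U)\subseteq R\subseteq\mathrm{MB}_U^+(x),\qquad|R|\le2w.\tag{3}$$
If this $x$ is not a potential sink, fix a chain $T$ from Lemma 5(2). By (3), it is a terminal chain of $R$. By Lemma 3, with probability at least $1-n^{-3}$, all these chains appear in their lists. The total failure probability is at most $5n^{-3}\le1/n$.

*The algorithm follows the ideal run.* We argue by induction on rounds. Since $M$ never increases, a node stays in $W$ until it is deleted. Deleting $x$ changes the remaining moral graph only between parents of $x$. Hence Step 2 maintains $H$ correctly.

An acceptable node is comparable with its whole blanket and has at most $w$ remaining children, so it passes Step 3. By Lemma 5 and (3), a node reaching Step 5 passes it exactly when it is a potential sink. For a potential sink, the set in Step 6 consists of $x$ and all its neighbors in $\mathcal G$, so that step computes $F_x$. Thus a scanned node is deleted exactly when it is acceptable.

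A marked node was unacceptable when it was last examined, although it met the condition on $\sigma$. It is unmarked as soon as a member of its blanket is deleted. Until then, its family, the families of its children and $F_x\cap U$ are unchanged, so it stays unacceptable. The algorithm therefore deletes the first acceptable node.

*Tests in Step 2.* Pairs entering $W$ account for at most $n^2$ tests. If $x\in W$ has proper ancestors in $W$, let $u$ be the topologically first. No proper ancestor of $u$ is in $W$, so by (1),
$$\alpha_W(x)\le\alpha_V(x)-\alpha_V(u)\le6\Delta.$$
A deleted node therefore has at most $6\Delta+w$ neighbors in $W$. The updates cost at most $n(6\Delta+w)^2$ tests in total.

*Tests in Steps 4 and 5.* When $x$ first reaches Step 4, it has at most $2w$ remaining children, by (3). Each later visit requires the deletion of a neighbor of $x$ since the previous visit. Deletions of children cause at most $2w$ visits per node. Deletions of parents cause at most $nw$ visits in total, since each deleted node has at most $w$ remaining children. So there are at most $n(1+3w)$ visits, and each costs at most $n+2wn(2w+1)e^{O(h)}$ tests.

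The total number of tests is at most
$$n^2+n(6\Delta+w)^2+n^2w^3e^{O(h)}.\tag{4}$$
This is $n^2e^{O(\lambda)}$, because $h=O(\lambda)$, and $w$ and $\Delta^2/n$ are polynomial in $\log n$ and $1/\varepsilon$. All other work is polynomial per branch of Algorithm 1. ∎

### A.8 Proof for Theorem 4

*The graphs.* Let $r\ge2$, $g=\lfloor n/(4r+4)\rfloor$ and $N=\binom{2r}{r}\ge2^r$. Form $g$ *blocks* of $2r+2$ nodes each. The other $p\ge n/2$ nodes form a *pool* $P$, which carries a fixed complete DAG with $X$ first.

Block $j$ carries a complete DAG whose order consists of a set $S_j$ of $r$ nodes, a fixed node $v_j$, another $r$ nodes, and a fixed last node $Y_j$. Every pool node points to every block node, and different blocks are nonadjacent. Finally, a block may be *defective*, meaning that one edge $u_j\to v_j$ with $u_j\in P\setminus\{X\}$ is deleted. Defects do not change ancestral relations.

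The node $Y_j$ is a definite descendant of $X$ exactly when block $j$ is defective. Indeed, if it is defective, then $u_j\to Y_j\leftarrow v_j$ is a v-structure, while $X$ is an unshielded non-collider between $u_j$ and $v_j$. So in every equivalent DAG, $X$ points to $u_j$ or $v_j$ and is an ancestor of $Y_j$. If it is not defective, the pool and the block form a clique with no incoming edge. By (F2), this clique can be reordered with $Y_j$ first.

*Probes.* A *probe* $(j,u,S)$ asks whether block $j$ is defective with $u_j=u$ and $S_j=S$. Every test can be answered with at most two probes, as follows.

Within the union of the pool and block $j$, only a pair $u,v_j$ with $u\in P$ can be nonadjacent. Such a pair is separated by $Z$ exactly when $P\setminus\{u\}\subseteq Z$ and the probe $(j,u,Z\cap\text{block }j)$ is positive. Necessity follows from the paths of length two, and sufficiency from (F1).

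Now let $a$ and $b$ lie in different blocks. A path can leave a block only through a pool node that is a non-collider on it.

- If $P\subseteq Z$, then $a\perp b\mid Z$.
- If $P\setminus Z=\{u\}$, then $a\perp b\mid Z$ exactly when $a\perp u\mid Z$ or $b\perp u\mid Z$.
- If $|P\setminus Z|\ge2$, then $a$ and $b$ have parents in $P\setminus Z$ that are equal or adjacent, so $a\not\perp b\mid Z$.

*The prior.* Independently in each block, order the $2r$ free nodes uniformly at random, choose $u_j$ uniformly, and make the block defective with probability $1/2$. Let $\pi_j$ be the posterior law of $S_j$ given $\mathcal B$, and let $\nu$ be its uniform prior. Let $\ell=\lfloor\sqrt N\rfloor$, and let $\tau_j$ be the mass of $\pi_j$ outside its $\ell$ most likely sets.

Two orders of a block differ in at most $(2r+1)^2\le9r^2$ statements. Each contributes $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$ to the Kullback–Leibler divergence between the laws of $\mathcal B$. By Bayes' rule and convexity,
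$$\mathbb E\,\mathrm{KL}(\pi_j\|\nu)=\mathbb E\,\mathrm{KL}(\mathbb P_{\mathcal B\mid S_j}\|\mathbb P_{\mathcal B})\le27\varepsilon^2r^2,$$
$$\mathbb E\,\mathrm{KL}(\nu\|\pi_j)=\mathbb E\,\mathrm{KL}(\mathbb P_{\mathcal B}\|\mathbb P_{\mathcal B\mid S_j})\le27\varepsilon^2r^2.$$
By Markov's inequality, both divergences between $\pi_j$ and $\nu$ are at most $540\varepsilon^2r^2$ with probability at least $0.9$.

Put $D=540\varepsilon^2r^2+\log2$. Apply the data processing inequality to membership among the $\ell$ most likely sets. This gives $\frac12\log(1/\tau_j)\le D$ and $\frac12(1-\tau_j)\log N\le D$. Thus, with probability at least $0.9$,
$$\tau_j\ge\tau:=\max\Big\{e^{-2D},\ 1-\frac{2D}{r\log2}\Big\}.$$
Call a block *good* if it is not defective and $\tau_j\ge\tau$. Blocks are good independently, each with probability at least $0.45$. By Hoeffding's inequality, at least $g/3$ blocks are good except with probability $e^{-g/40}$.

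*The success probability.* Consider an algorithm with at most $g(p-1)\ell/24$ tests. Fix its coins, and reveal to it the answers to its probes. Given $\mathcal B$ and the transcript, the blocks remain independent, because each answer constrains only one block.

Suppose all probes of block $j$ were negative. Its posterior odds of being defective then equal
$$\mu_j=\sum_{(u,S)\text{ not probed}}\frac{\pi_j(S)}{p-1}\le1.$$
So the conditional probability of identifying all defective blocks is at most $\prod_j(1+\mu_j)^{-1}$, where the product is over blocks with no positive probe.

At most $g/6$ blocks receive more than $(p-1)\ell/2$ probes. In every other block, at least half of the choices of $u$ are probed with at most $\ell$ sets, so $\mu_j\ge\tau_j/2$. Good blocks have no positive probe. The success probability is therefore at most
$$e^{-g/40}+(1+\tau/2)^{-g/6},$$
which is below $2/3$ when $g\tau\ge100$.

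*Choice of $r$.* There are two cases, and we take $n$ large in both.

- If $\varepsilon^{-2}\le\log n$, let $r=\lfloor\varepsilon^{-1}\sqrt{\log n}/50\rfloor$. Then $\tau\ge n^{-1/2}/4$ and $g=\Omega(n/\log n)$.
- If $\varepsilon^{-2}>\log n$, let $r=\lfloor10^{-4}\min\{n,\varepsilon^{-2}\}\rfloor$. Then $\tau\ge1/2$ and $g\ge1000$.

In both cases $g\tau\ge100$, $r=\Omega(\min\{n,\lambda\})$, and $r\to\infty$ uniformly in $\varepsilon$. Hence
$$q_{\rm loc}(n,\varepsilon)\ge\frac{g(p-1)\ell}{24}=\Omega\big(n^22^{r/2}/r\big)\ge n^2e^{c_1\min\{n,\lambda\}}.\qquad∎$$

### A.9 Proof for Theorem 5

*Upper bound.* Run Algorithm 4 with $\mathcal B$ itself as every copy, and with $\delta=1$, $\Delta=k$, $w=64k$ and $h=8\lceil\sqrt k\rceil$. Every estimate has error at most $k$. So (1) holds, and the conclusions of Lemma 4 hold for all sets.

In Algorithm 1, each inaccurate node accounts for more than $m_i/8$ wrong entries. There are thus at most $8k/m_i\le b_i$ inaccurate nodes at scale $i$, and every terminal chain is listed. The proof of Theorem 3 applies deterministically, and (4) becomes $n^2e^{O(\sqrt k)}$.

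*Lower bound.* Use the graphs of Section A.8 with $r=\lfloor\sqrt k/8\rfloor$. Fix a graph $\mathcal G_0$ with no defect, and let $\mathcal B$ be its true ancestral array. For each triple $(j,u,S)$, reorder block $j$ so that $S_j=S$, and delete $u\to v_j$. The new graph contradicts at most $9r^2\le k$ entries of $\mathcal B$, and it has a different answer to the local task.

The runs on the two graphs agree until the probe $(j,u,S)$ is made. So on $\mathcal G_0$, each of these $g(p-1)N$ probes must be made with probability at least $1/3$. The budget is therefore at least $g(p-1)N/6=n^2e^{\Omega(\sqrt k)}$. ∎

### A.10 Proof for Theorem 6

Let $a,b$ be the given nodes, let $O$ be the other observed nodes, and choose $S\subseteq O$ uniformly at random. Each node of $S$ points to $a$ and to $b$. Each node of $O\setminus S$ shares one hidden parent with $a$ and another with $b$. Every pair in $O$ has its own hidden common parent. Call this graph $\mathcal G_0$, and obtain $\mathcal G_1$ by adding a hidden common parent of $a$ and $b$. The two graphs have the same ancestral relations among observed nodes.

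In $\mathcal G_1$, every test reports dependence. In $\mathcal G_0$, the only independence is $a\perp b\mid S$. Indeed, omitting a node of $S$ opens a fork, and including a node of $O\setminus S$ opens a collider. Given $S$, every path from $a$ is blocked at its next observed node.

The runs on $\mathcal G_0$ and $\mathcal G_1$ agree until this test is made. So the algorithm must make it on $\mathcal G_1$ with probability at least $1/3$. On $\mathcal G_1$, its tests depend only on $\mathcal B$ and its coins.

Given $\mathcal B$, the events $o\in S$, for $o\in O$, are independent. Only the statements $\mathcal B(o,a)$ and $\mathcal B(o,b)$ carry information about $o\in S$, so its posterior odds lie between $1/9$ and $9$. Every candidate set thus has posterior probability at most $(9/10)^{n-2}$. A budget of $q$ tests must satisfy $q(9/10)^{n-2}\ge1/3$. ∎
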